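# Fairness Uncertainty Quantification without Strong Convexity: When can you trust the online bootstrap?

Claude

*Autonomous unpublished manuscript*

## Abstract

The unfairness of a classifier trained by Stochastic Gradient Descent (SGD) changes from run to run. The online multiplier bootstrap estimates this variation from one data stream, but its guarantees for nonlinear problems depend on positive curvature at a minimizer. We remove that dependence.

For $n$ steps of size $\eta$ on any smooth convex objective with nondegenerate gradient noise, we show that linear functionals of SGD are Gaussian, and that the bootstrap recovers their law, up to an error $\tilde O(n\eta^{3/2})$. The same holds for smooth fairness gaps of the last iterate. The minimizer need not be unique or even exist. We prove a matching lower bound against all estimators. Thus, for $\eta=n^{-a}$, the run-to-run law can be learned from one stream, uniformly over these problems, if and only if $a>2/3$. The online bootstrap is minimax optimal up to logarithms.

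For nonconvex objectives, including smooth neural networks, we show that the bootstrap can certify itself. A running sum computed from the replicates controls the probability of reporting a wrong Confidence Interval (CI). This needs no assumption on critical points and no lower bound on the gradient noise.

## 1 Introduction

A classifier used for lending or sentencing is the output of a random training process. An auditor therefore needs to know how much its unfairness would change if training were repeated on new data. Roy and Mohapatra [RM23] showed that this change can be substantial. They constructed online bootstrap CIs for the Disparate Impact (DI) and Disparate Mistreatment (DM) of linear classifiers with strongly convex losses, and left nonlinear classifiers as an open problem.

Strong convexity is restrictive even in their experiments. It is enforced by a ridge coefficient of $10^{-4}$, and the step sizes are $0.01k^{-0.501}$. Over 4000 steps, this ridge guarantees a contraction of about $0.01\%$. Their intervals nevertheless follow the repeated runs well. This suggests the following question.

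> *For which objectives and step sizes can one data stream reveal the run-to-run uncertainty of SGD, and can the user tell when it has done so?*

**Problem Setup.** We study SGD on a smooth objective, which may include fairness penalties. We do not assume that training has converged. We center its output at gradient descent on the population objective, run for the same number of steps. The unfairness of this noiseless model turns out to be the center of the run-to-run distribution. We give a CI for it and a prediction interval for an independent rerun.

**Our Contributions.** Classical arguments control the nonlinear part of the gradient by contraction. We instead measure its sum of squares along the whole trajectory, in the geometry of the gradient noise. When this sum is small, the nonlinearity is negligible next to the noise in every direction, however much the dynamics amplify both. For convex objectives, the sum is small because third derivatives must be small wherever second derivatives are. This leads to three results.

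(a) For smooth convex objectives, Gaussian approximation and bootstrap validity hold with error $\tilde O(n\eta^{3/2})$ and no lower bound on the Hessian (Theorems 4.1 and 5.1).

(b) No estimator does better, up to logarithms, even for quartic polynomials in one variable (Theorem 6.1).

(c) For arbitrary smooth objectives, a single deterministic quantity controls the error (Theorem 4.2), and the replicates can test whether it is small (Theorem 5.2).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the Gaussian approximations and Section 5 the bootstrap guarantees. Section 6 gives the lower bound and applications, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Related Work

**UQ in optimization.** Uncertainty Quantification (UQ) for SGD builds on the central limit theorem of Polyak and Juditsky [PJ92]. The online multiplier bootstrap is due to Fang, Xu and Yang [FXY18]. Nonasymptotic Gaussian and bootstrap bounds are known for strongly convex problems [SZ22, S+25] and for linear stochastic approximation [BMNS26]. Keslin and Wu [KW26] give strong Gaussian approximations for constant-step trajectories. Results in high or infinite dimension are available for least squares [ABG23, LSY23], where the population gradient has no nonlinear remainder.

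Gaussian fluctuations around the noiseless path are classical when $n\eta$ is bounded [BMP90]. Here $n\eta$ may grow polynomially, and we determine how fast.

**UQ without strong convexity.** Zhong, Kuffner and Lahiri [ZKL23] justify the online bootstrap for nonconvex objectives whose local minima have positive definite Hessians. Dereich and Kassing [DK23] prove central limit theorems near stable manifolds of minima. Zhang, Mao and Mukherjee [ZMM26] study scaling limits at flat minima. To our knowledge, no earlier work gives a bootstrap guarantee uniform over smooth convex objectives, a matching lower bound, or a certificate of the kind in Theorem 5.2.

Several ingredients are borrowed. Measuring a drift by its sum of squares relative to the noise is the idea behind the Cameron–Martin and Girsanov theorems. Controlling third derivatives by second derivatives recalls self-concordance [Bac14]. The version we use follows from Glaeser's inequality [Gla63]. Our paired weights are a form of half-sampling [McC69]. For bootstrap intervals with a fixed number of replicates, see [PK26].

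**UQ in fairness.** The closest work is [RM23], which uses the formulations of [ZVGG19]. Shi et al. [SXKJ26] give online inference for prediction coefficients under an estimated covariance penalty. Our results apply along the training path and allow nonconvex penalties. Unlike [RM23], we do not treat hard inequality constraints.

## 3 Notations and Problem

An observation consists of features $x$, a sensitive attribute $z\in\{0,1\}$ and a label $y\in\{-1,1\}$. Let $\hat y_\theta(x)$ be a classifier with parameter $\theta\in\mathbb R^d$.

**Definition 1 (Disparate Impact).** DI is $|\Delta_{DI}(\theta)|$, where
$$\Delta_{DI}(\theta)=\mathbb P(\hat y_\theta=1\mid z=0)-\mathbb P(\hat y_\theta=1\mid z=1).$$

**Definition 2 (Disparate Mistreatment).** DM is $|\Delta_{DM}(\theta)|$, where $\Delta_{DM}$ is the same difference with both probabilities also conditioned on $y=-1$.

We write $\Delta$ for either signed gap, or for any other real function of $\theta$. Taking absolute values turns an interval for $\Delta$ into one for $|\Delta|$.

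Let $l$ be the population objective, including penalties. The data $W_1,\dots,W_n$ are iid, and each may be a minibatch. The stochastic gradient satisfies $\mathbb E g(\theta,W)=\nabla l(\theta)$. From a fixed $\theta_0=m_0$, define SGD and its noiseless path by
$$\theta_k=\theta_{k-1}-\eta_k g(\theta_{k-1},W_k),\qquad m_k=m_{k-1}-\eta_k\nabla l(m_{k-1}).$$
The output $\hat\theta=\sum_{k=1}^n w_k\theta_k$ is either the last iterate ($w_n=1$, all other weights zero) or the average ($w_k=1/n$). Put
$$\hat m=\sum_k w_km_k,\qquad T=\Delta(\hat\theta),\qquad t=\Delta(\hat m),$$
and let $T'$ be an independent copy of $T$. We want intervals for $t$ and $T'$.

Write $\xi=g-\nabla l$, $H_k=\nabla^2l(m_k)$ and $\Sigma_k=\operatorname{Cov}g(m_k,W)$. For $Q\succeq0$, let $\|u\|_Q^2=u^\top Qu$. The Euclidean norm is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and $d_{\rm Kol}$ is the Kolmogorov distance.

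## 4 Asymptotics of Fairness-aware Classification

Fix $K\ge10$ and a matrix $S\succ0$ with $\operatorname{tr}S\le1$, which describes the geometry of the noise. Throughout, $C$ and $c$ are positive constants depending only on $K$.

**Assumption 4.1.** For some $\eta\in[1/n,1/K]$, all steps satisfy $\eta/K\le\eta_k\le\eta$.

**Assumption 4.2.** The objective is $C^3$. Whenever $\|\theta-m_k\|_S\le1/K$ for some $k$,
$$|D^jl(\theta)[u_1,\dots,u_j]|\le K\prod_{i=1}^j\|u_i\|_S,\qquad j=2,3.\tag{1}$$

**Assumption 4.3.** For all $k$, all $u$, all $p\ge2$ and all $\theta$ with $\|\theta-m_k\|_S\le1/K$,
$$\|\langle u,\xi(m_k,W)\rangle\|_p\le Kp\|u\|_S,$$
$$\|\langle u,\xi(\theta,W)-\xi(m_k,W)\rangle\|_p\le Kp\|u\|_S\|\theta-m_k\|_S.$$

**Assumption 4.4.** There are $v\ne0$ and $\kappa\ge0$ such that, for $\|u\|_S\le1/K$,
$$|\Delta(\hat m+u)-\Delta(\hat m)-\langle v,u\rangle|\le\kappa\|v\|_S\|u\|_S^2.$$

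With $S=I/d$, Assumptions 4.2 and 4.3 are ordinary smoothness and tail conditions. Other choices of $S$ can make $K$ independent of the dimension (Section 6.2). Assumption 4.4 is a quantitative form of the delta-method hypothesis. Linear functionals have $\kappa=0$.

Assumption 4.1 covers constant steps. It also covers the second half of a run with steps $k^{-a}$, conditionally on the first half. Some restriction is necessary. If $l\equiv0$ and $\sum_k\eta_k^2<\infty$, the first gradients are never forgotten and the limit need not be Gaussian.

The linearized dynamics carry a perturbation from time $j$ to time $k$ through
$$J_{k,j}=(I-\eta_kH_{k-1})\cdots(I-\eta_{j+1}H_j),\qquad J_{j,j}=I.$$
Define
$$a_j=\eta_j\sum_{k\ge j}w_kJ_{k,j}^\top v,\qquad \sigma^2=\sum_j\|a_j\|_{\Sigma_{j-1}}^2,\qquad \nu^2=\sum_j\|a_j\|_S^2.$$
We say that $T$ is *Gaussian up to $\delta$* if it can be coupled with $Z\sim\mathcal N(0,\sigma^2)$ so that
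$$\mathbb P(|T-t-Z|>\delta\nu)\le\delta.\tag{2}$$
If the noise is nondegenerate, meaning $\Sigma_k\succeq S/K$ for all $k$, then $\sigma\ge\nu/\sqrt K$. In that case (2) gives $d_{\rm Kol}(T-t,\mathcal N(0,\sigma^2))\le C\delta$.

### 4.1 Convex Objectives

**Assumption 4.5.** The objective is convex and $C^4$, and (1) holds with $j=4$ for all $\theta$.

**Theorem 4.1.** *Under Assumptions 4.1–4.5, $T$ is Gaussian up to*
$$\delta=C\log^5n\cdot\begin{cases}(1+\kappa)\,n\eta^{3/2}&\text{for the last iterate,}\\ n\eta^{3/2}+\kappa\, n^{3/2}\eta^2&\text{for the average.}\end{cases}$$

### 4.2 General Objectives

Let
$$P_k=\sum_{j\le k}\eta_j^2J_{k,j}SJ_{k,j}^\top,\qquad s_k^2=\operatorname{tr}(SP_k),\qquad \Lambda_k=\sum_{i\le k}s_i^4.$$
Thus $s_k$ is the spread at time $k$ of the linearized dynamics driven by noise with covariance $S$.

**Theorem 4.2.** *Under Assumptions 4.1–4.4, $T$ is Gaussian up to*
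$$\delta=C(1+\kappa)\sqrt{\Lambda_n+\eta}\,\log^5n.$$
*Moreover:*

1. *If $H_k\succeq S/K$ for all $k$, then $\Lambda_n+\eta\le Cn\eta^2$.*
2. *If $\sum_k\eta_k\max\{0,-\lambda_{\min}(H_{k-1})\}\le K$, then $\Lambda_n+\eta\le Cn^3\eta^4$.*

Both theorems are proved in Appendix A.3.

## 5 Methodology: Online CI Estimation

Each bootstrap replicate adds a random multiple of a field $h(\theta,W)$ to the stochastic gradient. The multipliers $e_k^b$ are iid and independent of the data, with mean 0, variance 1 and $|e_k^b|\le\sqrt3$. Put $\Gamma_k=\mathbb E\,h(m_k,W)h(m_k,W)^\top$.

**Assumption 5.1.** The bounds of Assumption 4.3 hold with $h$ in place of $\xi$. For all $k$, $\Gamma_k\succeq\Sigma_k$ and $\Gamma_k\succeq S/K$.

We call $h$ *calibrated* if $\Gamma_k=\Sigma_k$ for all $k$. Three choices are useful.

- **Plain.** Take $h=g$, as in [FXY18, RM23]. Then $\Gamma_k=\Sigma_k+\nabla l(m_k)\nabla l(m_k)^\top$.
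- **Paired.** If $g=(g'+g'')/2$ averages the gradients from two halves of a minibatch, take $h=(g'-g'')/2$. This choice is calibrated.
- **Jittered.** Add to either field a fixed multiple of an independent $\mathcal N(0,S)$ vector, regarded as part of $W$. This supplies the lower bound on $\Gamma_k$ even if the gradient noise is degenerate. The training run itself is unchanged.

**Algorithm 1: Online bootstrap with a certificate**

*Input:* $\theta_0$, the steps, a tolerance $\tau$, a level $\alpha$, and $B$ such that $j_\alpha=\lceil(1-\alpha)(B+1)\rceil\le B$.

1. Set $\theta_0^b=\theta_0$ and $D_b=0$ for $b=1,\dots,B$.
2. For $k=1,\dots,n$, update $\theta_k$, and for each $b$ set
$$\theta_k^b=\theta_{k-1}^b-\eta_k\big(g(\theta^b_{k-1},W_k)+e_k^b\,h(\theta^b_{k-1},W_k)\big),\qquad D_b\leftarrow D_b+|\theta_k^b-\theta_k|^4.$$
3. Let $T^b=\Delta(\sum_kw_k\theta_k^b)$. Let $R$ be the $j_\alpha$-th smallest of the numbers $|T^b-T|$.

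*Output:* the CI $T\pm R$ and the prediction interval $T\pm\sqrt2R$. Mark them *certified* if $\max_bD_b\le\tau$.

Let $\mathbb P^*$ denote probability given the data, and let $\sigma_*^2=\sum_j\|a_j\|^2_{\Gamma_{j-1}}$.

**Theorem 5.1.** *Suppose Assumption 5.1 and the hypotheses of Theorem 4.1 or 4.2 hold, and let $\delta$ be the corresponding bound.*

1. *With probability at least $1-C\delta$,*
$$\sup_r\big|\mathbb P^*(T^b-T\le r)-\Phi(r/\sigma_*)\big|\le C\delta.$$
2. *Both $\mathbb P(|T-t|\le R)$ and $\mathbb P(|T-T'|\le\sqrt2R)$ are at least $1-\alpha-C\delta$. If $h$ is calibrated, both are within $C\delta$ of $j_\alpha/(B+1)$.*

For a nonconvex objective, the user does not know $\Lambda_n$. The next theorem removes the need to know it.

**Theorem 5.2.** *Under Assumptions 4.1–4.4 and 5.1, for every $\tau\ge\eta$,*
$$\mathbb P(\text{certified and }|T-t|>R)\le\alpha+C(1+\kappa)\sqrt\tau\log^5n+(5/6)^B.$$
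*The same bound holds for the prediction interval. Conversely, if $C\sqrt{\Lambda_n+\eta}\log^5n\le1$, then with probability at least $1-(B+1)n^{-4}$,*
$$\max_b\sum_k\|\theta_k^b-\theta_k\|_S^4\le C\Lambda_n\log^6n.$$

**Remark 1 (On the tolerance).** The choice $\tau=(\log n)^{-12}$ makes the middle term vanish without knowledge of $K$. If $S=I/d$ with $d$ fixed, and $\Lambda_n+\eta$ is polynomially small, the intervals are certified with probability tending to one. The certificate needs no extra gradient evaluations.

**Remark 2 (On evaluating the gap).** We treat $\Delta$ as computable. Suppose DI or DM is instead estimated from an independent test set with at least $n_0$ points in each conditioning group. By Hoeffding's inequality, adding $4\sqrt{2\log(4(B+1)/\alpha')/n_0}$ to each radius preserves the coverage lower bounds up to $\alpha'$.

**Proof Outline.** The deviation of SGD from $m_k$ solves a linear recursion driven by the gradient noise and by Taylor remainders $r_j$. Both enter the output through the same weights $a_j$. Cauchy–Schwarz gives
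$$\Big|\sum_j\langle a_j,r_j\rangle\Big|\le\nu\Big(\sum_j\|r_j\|^2_{S^{-1}}\Big)^{1/2}.$$
Since $\nu$ is the scale of the noise, the amplification cancels from the relative error. A generic Taylor bound makes the last sum about $\Lambda_n$.

Under convexity, the quadratic part of the remainder at displacement $u$ is at most $C\|u\|_S\|u\|_{H_k}$. The square of the first factor is about $n\eta^2$. By an energy inequality, the squares of the second factor sum to about $n\eta$. Their product $n^2\eta^3$ gives Theorem 4.1.

For the certificate, we stop when $\Lambda_k$ first exceeds a multiple of $\tau$. Linearization is still valid at that time, so the replicates must already have spread enough to fail the test.

## 6 Results

### 6.1 Optimality of the Online Bootstrap

Fix either output and a constant step $\eta\in[1/n,1/K]$. Consider all problems with linear $\Delta$ and paired $h$ that satisfy Assumptions 4.1–4.5 and 5.1. Define
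$$\mathcal R(n,\eta)=\inf_{\hat G}\ \sup\ \mathbb E\,d_{\rm Kol}\big(\hat G,\operatorname{Law}(T-T')\big).$$
The estimator $\hat G$ may know the loss function, store all the data and use unlimited computation. Using $T-T'$ makes the problem independent of any choice of centering.

**Theorem 6.1.** *Let $\beta=\min\{1,n\eta^{3/2}\}$. Then*
$$\frac{c\,\beta}{\log(e/\beta)}\le\mathcal R(n,\eta)\le C\beta\log^5n.$$
*The conditional law of $\sqrt2(T^b-T)$ attains the upper bound. The lower bound holds already for convex quartic polynomials in one variable with Gaussian noise.*

*If Assumption 4.5 is replaced by convexity alone, the displayed bounds hold with $\beta=\min\{1,n^{3/2}\eta^2\}$.*

For $\eta=n^{-a}$ with $0<a\le1$, uniformly consistent estimation is therefore possible exactly when $a>2/3$. Bounds on derivatives beyond the fourth do not help. With only three derivatives the threshold is $3/4$, which also shows that the order $\sqrt{\Lambda_n}$ in our general bootstrap bound cannot be improved.

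The usual tuning for convex stochastic optimization is $\eta\asymp n^{-1/2}$. At that tuning, no method estimates the run-to-run law of SGD uniformly well from one stream.

### 6.2 Linear Classifiers

Consider cross-entropy loss with a quadratic fairness penalty, such as a sum of squared covariances between the score and several sensitive attributes. Take $S=\mathbb Exx^\top$. Appendix B gives conditions under which case 1 of Theorem 4.2 applies, with $K$ independent of the dimension and of the spectrum of $S$. The paired bootstrap then has error $O((1+\kappa)\sqrt n\,\eta\log^5n)$. For bounded $\kappa$, the whole range $a>1/2$ is valid without a ridge term.

### 6.3 Neural Networks

Consider a network with bounded inputs, smooth activations, and a smooth loss and penalty. Suppose its noiseless path stays in a bounded set. By compactness, Assumptions 4.2, 4.3 and 5.1 hold for the jittered bootstrap with $S=I/d$. The constant $K$ depends on the network, the bounded set and the size of the jitter.

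Theorem 5.2 then applies to every gap satisfying Assumption 4.4. Saddle points, singular minima and degenerate gradient noise are all allowed.

Suppose in addition that the path approaches a local minimizer $m_\infty$ with $\sum_k\eta_k|m_{k-1}-m_\infty|$ bounded. The Hessian is Lipschitz and $\nabla^2l(m_\infty)\succeq0$, so case 2 of Theorem 4.2 applies. The intervals are then certified with high probability for every $a>3/4$, even when the minimizer is not isolated.

## 7 Discussion and Future Work

Up to logarithms, the online bootstrap estimates the run-to-run law of SGD on smooth convex problems as accurately as any method can. On nonconvex problems, its replicates detect when the linear approximation is no longer guaranteed.

Several limitations remain. We need smoothness and comparable step sizes, so ReLU networks and hard inequality constraints are not covered. The constants are not optimized, and we report no experiments. The certificate may decline to certify a strongly unstable run. Finally, Theorem 6.1 concerns estimation of the law and does not rule out conservative intervals beyond the threshold.

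## A Appendix

Set $p=10\log n$, and note that $n\ge K\ge10$. Since $S\preceq I$, (1) gives
$$\|H_ku\|_S\le|H_ku|\le K\|u\|_S.\tag{3}$$

Besides textbook inequalities, we use two published results.

- **Rio's inequality [Rio09].** For real martingale differences and any $p\ge2$, $\|\sum_jX_j\|_p^2\le(p-1)\sum_j\|X_j\|_p^2$.
- **Sakhanenko's coupling [Sak85].** There is an absolute constant $C_0$ with the following property. For each $p>2$, a sum of independent centered variables $X_j$ can be coupled with a centered Gaussian $Z$ of the same variance so that, for all $r>0$,
$$\mathbb P\Big(\Big|\sum_jX_j-Z\Big|>r\Big)\le(C_0p^2/r)^p\sum_j\mathbb E|X_j|^p.$$

Let $M_j$ be deterministic matrices, and put $\mathsf M^2=\sum_j\operatorname{tr}(M_jSM_j^\top)$. Suppose the vector martingale differences $X_j$ satisfy $\|\langle u,X_j\rangle\|_p\le b\|u\|_S$ for all $u$. Apply Rio's inequality to each coordinate of $\sum_jM_jX_j$, then the triangle inequality in $L^{p/2}$, then Markov's inequality. This gives
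$$\mathbb P\Big(\Big|\sum_jM_jX_j\Big|>e\sqrt p\,b\,\mathsf M\Big)\le e^{-p}=n^{-10}.\tag{4}$$
For arbitrary vectors $r_j$, Cauchy–Schwarz gives
$$\Big|\sum_jM_jr_j\Big|\le\mathsf M\Big(\sum_j\|r_j\|_{S^{-1}}^2\Big)^{1/2}.\tag{5}$$

### A.1 Linearization

Let $\rho_k(u)=\nabla l(m_k+u)-\nabla l(m_k)-H_ku$. In A.1 and A.2, suppose that there are matrices $Q_k\succeq0$ with
$$\|\rho_k(u)\|_{S^{-1}}\le K\big(\|u\|_S\|u\|_{Q_k}+\|u\|_S^3\big)\quad\text{for }\|u\|_S\le1/K.\tag{6}$$
Put $q_k^2=\operatorname{tr}(Q_kP_k)$. For $N\le n$, put
$$\varepsilon_N^2=\max_{k<N}s_k^2+\sum_{k<N}(s_k^2q_k^2+s_k^6).$$

SGD and each replicate have the form
$$\vartheta_k=\vartheta_{k-1}-\eta_k\big(\nabla l(\vartheta_{k-1})+\zeta_k(\vartheta_{k-1})\big).$$
Here $\zeta_k(\theta)$ is $\xi(\theta,W_k)$ for SGD and $\xi(\theta,W_k)+e_k^bh(\theta,W_k)$ for a replicate. Unconditionally, these fields are iid and centered, and they satisfy the bounds of Assumption 4.3 with $3Kp$ in place of $Kp$. Define
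$$X_k=\vartheta_k-m_k,\qquad \mu_j=\zeta_j(\vartheta_{j-1})-\zeta_j(m_{j-1}),\qquad r_j=\rho_{j-1}(X_{j-1}).$$
Solving the recursion for $X_k$ gives
$$X_k=U_k-\sum_{j\le k}\eta_jJ_{k,j}(\mu_j+r_j),\qquad U_k=-\sum_{j\le k}\eta_jJ_{k,j}\zeta_j(m_{j-1}).\tag{7}$$

**Lemma A.1.** *Let $A=6eKp^{3/2}$ and suppose $\gamma:=3KA^3\varepsilon_N\le1$. With probability at least $1-n^{-4}$, we have for all $k\le N$*
$$\|X_k\|_S\le As_k,\qquad\|X_k-U_k\|_S\le\gamma s_k,$$
*and also $|\sum_{j\le N}\langle a_j,\mu_j+r_j\rangle|\le\gamma\nu$.*

*Proof.* Let $k_*$ be the first time at which $\|X_k\|_S>As_k$ or $\|X_k\|_{Q_k}>Aq_k$. For $j\le k_*\wedge N$ we have $\|X_{j-1}\|_S\le A\varepsilon_N\le1/K$.

The event $\{j\le k_*\}$ is determined before step $j$. Hence $\mu_j\mathbf 1\{j\le k_*\}$, $j\le N$, are martingale differences to which (4) applies with $b=3KpA\varepsilon_N$. Also, by (6),
$$\sum_{j\le k_*\wedge N}\|r_j\|_{S^{-1}}^2\le2K^2A^6\varepsilon_N^2.\tag{8}$$

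For each $k\le N$ and $Q\in\{S,Q_k\}$, take $M_j=\eta_jQ^{1/2}J_{k,j}$ for $j\le k$. Then $\mathsf M^2=\operatorname{tr}(QP_k)$. Apply (4) to $\zeta_j(m_{j-1})$ and to the stopped $\mu_j$. Apply it once more to the stopped $\mu_j$ with $M_j=a_j^\top$. All these bounds hold outside an event of probability $(4N+1)n^{-10}\le n^{-4}$.

When they hold, (5), (7) and (8) give, for $k\le k_*\wedge N$,
$$\|U_k\|_Q\le\tfrac A2\sqrt{\operatorname{tr}(QP_k)},$$
$$\|X_k-U_k\|_Q\le\big(\tfrac12A^2+\sqrt2KA^3\big)\varepsilon_N\sqrt{\operatorname{tr}(QP_k)}\le\gamma\sqrt{\operatorname{tr}(QP_k)}.$$
Since $A/2+\gamma\le A$, these inequalities rule out $k_*\le N$. This proves the first two claims. The same calculation with $M_j=a_j^\top$ proves the third. ∎

**Lemma A.2.** *We have $\max_j\|a_j\|_S\le C\sqrt\eta\,\nu$. Moreover, $\nu\ge c\sqrt\eta\,\|v\|_S$ for the last iterate and $\nu\ge c\|v\|_S/\sqrt n$ for the average.*

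*Proof.* Let $b_j=a_j/\eta_j$ and $M=\max_j\|b_j\|_S$. Then $b_n=w_nv$ and
$$b_{j-1}-b_j=w_{j-1}v-\eta_jH_{j-1}b_j.$$
Summing over $j$ gives
$$v=b_1+\sum_{j\ge2}H_{j-1}a_j.\tag{9}$$
By (3), $\|v\|_S\le(1+Kn\eta)M\le2Kn\eta M$. For both outputs, it follows that $\|b_{j-1}-b_j\|_S\le3K\eta M$.

Thus $\|b_j\|_S\ge M/2$ for all $j$ within $1/(6K\eta)$ of a maximizer. Since $n\eta\ge1$, there are at least $1/(6K\eta)$ such indices. Therefore $\nu^2\ge\eta M^2/(24K^3)$, which proves the first claim.

For the last iterate, $M\ge\|v\|_S$. For the average, (9) gives $\|v\|_S\le M+K\sqrt n\,\nu\le C\sqrt n\,\nu$. ∎

### A.2 A General Error Bound

Let $\chi=s_n^2/\sqrt\eta$ for the last iterate, and $\chi=\sqrt n\,(n^{-1}\sum_ks_k)^2$ for the average.

**Proposition A.3.** *Suppose Assumptions 4.1–4.4 and (6) hold, and put*
$$\delta_0=(\varepsilon_n+\sqrt\eta+\kappa\chi)\log^5n.$$
*Then $T$ is Gaussian up to $C\delta_0$. Under Assumption 5.1, part 1 of Theorem 5.1 holds with $\delta=\delta_0$.*

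*Proof.* We may assume that $\delta_0$ is smaller than a suitable $c$, since otherwise the claims are trivial. Then Lemma A.1 applies with $N=n$. We have
$$P_k=(I-\eta_kH_{k-1})P_{k-1}(I-\eta_kH_{k-1})+\eta_k^2S,\tag{10}$$
so by (3),
$$s_k^2\le(1+K\eta)^2s_{k-1}^2+\eta^2.\tag{11}$$
In particular, $As_k\le1/K$ for all $k\le n$.

On the event of Lemma A.1, the error in linearizing $\Delta$ is at most
$$\kappa\|v\|_SA^2\Big(\sum_kw_ks_k\Big)^2\le C\kappa\chi\,\nu\log^3n,$$
by Assumption 4.4 and Lemma A.2. Write $\xi_j=\xi(m_{j-1},W_j)$ and $y_j=\langle a_j,h(m_{j-1},W_j)\rangle$. Applying Lemma A.1 to SGD, and under Assumption 5.1 also to a replicate, gives
$$T-t=-\sum_j\langle a_j,\xi_j\rangle+E_1,\qquad T^b-T=-\sum_je_j^by_j+E_2,$$
where $\mathbb P(|E_i|>C\delta_0\nu)\le2n^{-4}$.

By Assumption 4.3 and Lemma A.2,
$$\Big(\sum_j\mathbb E|\langle a_j,\xi_j\rangle|^p\Big)^{1/p}\le Cp\sqrt\eta\,\nu.$$
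Sakhanenko's coupling therefore approximates the first sum by $\mathcal N(0,\sigma^2)$ within $Cp^3\sqrt\eta\,\nu$, outside an event of probability $n^{-10}$. Since $\delta_0\ge n^{-1/2}$, this proves (2).

For the bootstrap, $\sum_j\mathbb Ey_j^2=\sigma_*^2\ge\nu^2/K$ and $\|y_j^2-\mathbb Ey_j^2\|_p\le8K^2p^2\|a_j\|_S^2$. By Rio's inequality, Markov's inequality and Lemma A.2, with probability at least $1-2n^{-9}$,
$$\Big|\sum_jy_j^2-\sigma_*^2\Big|\le Cp^{5/2}\sqrt\eta\,\sigma_*^2,\qquad\max_j|y_j|\le Cp\sqrt\eta\,\sigma_*.$$
On this event, the Berry–Esseen theorem under $\mathbb P^*$ puts $-\sum_je_j^by_j$ within Kolmogorov distance $C\delta_0$ of $\mathcal N(0,\sigma_*^2)$.

By Markov's inequality, $\mathbb P^*(|E_2|>C\delta_0\nu)\le n^{-2}$ outside an event of probability $2n^{-2}$. The Gaussian density is at most $1/\sigma_*$, so adding $E_2$ changes the distance by at most $C\delta_0$. ∎

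### A.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Fix $u$, and fix $u'$ with $\|u'\|_S=1$. The function $f(r)=D^2l(m_k+ru')[u,u]$ is nonnegative, and $|f''|\le K\|u\|_S^2$. Hence
$$0\le f(0)+rf'(0)+\tfrac12Kr^2\|u\|_S^2\quad\text{for all }r.$$
The discriminant is nonpositive, which is Glaeser's inequality:
$$|D^3l(m_k)[u',u,u]|\le\sqrt{2K}\,\|u\|_S\|u\|_{H_k}.$$
Taylor's theorem now gives
$$|\langle u',\rho_k(u)\rangle|\le\sqrt{K/2}\,\|u\|_S\|u\|_{H_k}+\tfrac K6\|u\|_S^3.$$
So (6) holds with $Q_k=H_k$.

Since $0\preceq\eta_kH_{k-1}\preceq I$, we have $(I-\eta_kH_{k-1})^2\preceq I-\eta_kH_{k-1}$. Taking traces in (10) yields
$$\operatorname{tr}P_k\le\operatorname{tr}P_{k-1}-\eta_kq_{k-1}^2+\eta^2.$$
Therefore $s_k^2\le\operatorname{tr}P_k\le n\eta^2$ and $\sum_{k<n}q_k^2\le Kn\eta$. It follows that
$$\varepsilon_n^2\le n\eta^2+Kn^2\eta^3+n^4\eta^6.$$
We may assume $n^2\eta^3\le1$. Since $n\eta\ge1$, we obtain $\varepsilon_n+\sqrt\eta\le Cn\eta^{3/2}$. Finally, $\chi\le n\eta^{3/2}$ for the last iterate and $\chi\le n^{3/2}\eta^2$ for the average. Apply Proposition A.3. ∎

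*Proof of Theorem 4.2.* By Taylor's theorem, (6) holds with $Q_k=S$. Iterating (11) gives
$$s_k^2\le e^{2K}(s_i^2+\eta)\quad\text{for }0\le k-i\le1/\eta.$$
If $k\le1/\eta$, take $i=0$. Otherwise square the inequality and average over the admissible $i$. In both cases,
$$s_k^4\le C(\eta\Lambda_k+\eta^2).\tag{12}$$
Thus $s_k^2\le C(\Lambda_k+\eta)$, and
$$\varepsilon_N^2\le C(\Lambda_{N-1}+\eta)\quad\text{whenever }\Lambda_{N-1}\le1.\tag{13}$$
For the last iterate, (12) gives $\chi\le C\sqrt{\Lambda_n+\eta}$. For the average, Jensen's inequality gives $\chi\le\sqrt{\Lambda_n}$. We may assume $\Lambda_n\le1$, so Proposition A.3 proves the main claim.

In case 1, we show by induction that $P_k\preceq K\eta I$. Indeed, (10) and $S\preceq KH_{k-1}$ give
$$P_k\preceq K\eta(I-\eta_kH_{k-1})+K\eta\eta_kH_{k-1}=K\eta I.$$
Hence $s_k^2\le K\eta$. In case 2, $\|J_{k,j}\|_{\rm op}\le e^K$, so $s_k^2\le e^{2K}n\eta^2$. Sum the squares of these bounds and use $n\eta\ge1$. ∎

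### A.4 Proof of Theorem 5.1

Part 1 follows from Proposition A.3 and the bounds in A.3.

For part 2, let $\Psi(r)=2\Phi(r/\sigma_*)-1$. Given the data, the variables $|T^b-T|$ are iid. We may represent them as conditional quantiles of iid uniform variables that are independent of the data and of $T'$. Let $V$ be the $j_\alpha$-th smallest of these uniforms, so that $\mathbb EV=j_\alpha/(B+1)$. By part 1,
$$|\Psi(R)-V|\le C\delta$$
outside an event of probability $C\delta$.

The function $\Psi$ is $1/\sigma_*$-Lipschitz, $\nu\le\sqrt K\sigma_*$, and $\sigma\le\sigma_*$. Hence (2) gives
$$\mathbb P\big(\Psi(|T-t|)\le u\big)\ge u-C\delta\quad\text{for }0\le u\le1.$$
If $h$ is calibrated, then $\sigma=\sigma_*$ and this probability is also at most $u+C\delta$. Since $V$ is independent of $T$, integrating over $V$ proves the claims for the CI.

Applying (2) to two independent runs gives the same coupling for $(T-T')/\sqrt2$, with $2\delta$ in place of $\delta$. The same argument proves the claims for the prediction interval. ∎

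### A.5 Proof of Theorem 5.2

Put $\lambda=6^4K^2\tau$. We may assume that $\sqrt\tau\log^5n$ is smaller than a suitable $c$. If $\Lambda_n\le\lambda$, the claim follows from Theorem 5.1.

Otherwise, let $N$ be the first index with $\Lambda_N>\lambda$. This index is deterministic. It suffices to show that
$$\mathbb P(\text{certified})\le(5/6)^B+C\eta.\tag{14}$$

*Step 1: linearization up to time $N$.* On paths $u=(u_1,\dots,u_N)$, define the Hilbert norm
$$\|u\|_\circ^2=\sum_{k\le N}s_k^2\|u_k\|_S^2.$$
Let $z_j$ be the path whose $k$-th entry is $-\eta_jJ_{k,j}h(m_{j-1},W_j)$ for $k\ge j$, and zero for $k<j$. Since $\Lambda_{N-1}\le\lambda$, (13) gives $\varepsilon_N\le C\sqrt\tau$. Lemma A.1, applied to SGD and to replicate $b$, shows that with probability at least $1-2n^{-4}$,
$$\Big\|\theta^b-\theta-\sum_je_j^bz_j\Big\|_\circ\le\frac{\sqrt{\Lambda_N}}{6\sqrt K}.\tag{15}$$

*Step 2: the linear part is large.* Put
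$$u_{k,j}=\eta_j^2\operatorname{tr}(SJ_{k,j}SJ_{k,j}^\top),\qquad\omega_j=\sum_{k=j}^Ns_k^2u_{k,j}.$$
Then $\sum_j\omega_j=\Lambda_N$. Assumption 5.1 gives $\mathbb E\|z_j\|_\circ^2\ge\omega_j/K$. Its fourth-moment bound, applied coordinatewise, gives $\mathbb E\|z_j\|_\circ^4\le C\omega_j^2$.

For $k\ge1/\eta$, apply Lemma A.2 to the last iterate at horizon $k$, with $v$ ranging over the columns of $S^{1/2}$. Summing over the columns gives $u_{k,j}\le C\eta s_k^2$. For $k<1/\eta$, (3) gives $u_{k,j}\le C\eta^2$ and $s_k^2\le C\eta$. Since $\Lambda_N\ge\eta$,
$$\omega_j\le C\eta\Lambda_N+C\eta^2\le C\eta\Lambda_N.$$
The $z_j$ are independent, so Chebyshev's inequality gives
$$\mathbb P\Big(\sum_j\|z_j\|_\circ^2<\frac{\Lambda_N}{2K}\Big)\le C\eta.\tag{16}$$

*Step 3: some replicate fails the test.* Let $Y=\|\sum_je_j^bz_j\|_\circ^2$, so that $\mathbb E^*Y=\sum_j\|z_j\|_\circ^2$. Expanding the square and using $\mathbb E(e_j^b)^4\le3$ gives $\mathbb E^*Y^2\le3(\mathbb E^*Y)^2$. By the Paley–Zygmund inequality,
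$$\mathbb P^*(Y\ge\mathbb E^*Y/4)\ge3/16.$$
By Markov's inequality, the conditional probability that (15) fails is at most $1/48$, outside a data event of probability $96n^{-4}$.

Exclude this event and the event in (16). Then, with conditional probability at least $3/16-1/48=1/6$,
$$\|\theta^b-\theta\|_\circ\ge\sqrt{\frac{\Lambda_N}{8K}}-\frac{\sqrt{\Lambda_N}}{6\sqrt K}\ge\frac{\sqrt{\Lambda_N}}{6\sqrt K}.$$
Cauchy–Schwarz gives $\|\theta^b-\theta\|_\circ^4\le\Lambda_ND_b$, so in this case $D_b>\tau$. The replicates are conditionally independent, which proves (14).

For the converse, (13) and Lemma A.1 give $\|\theta_k^b-\theta_k\|_S\le2As_k$ for all $k$ and $b$, with the stated probability. Sum the fourth powers. ∎

### A.6 Proof of Theorem 6.1

The paired field is calibrated, so $\sigma=\sigma_*$. The upper bounds follow from (2) and Theorem 5.1. For the first class we use Theorem 4.1, and for the second we use case 2 of Theorem 4.2. We now prove the lower bounds.

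*Step 1: two problems that are hard to distinguish.* Let $\epsilon=\epsilon_0\beta$, where $\epsilon_0\le1/2$ is a small absolute constant. Fix a smooth function $\varphi$ with $|\varphi|\le1$, $|\varphi'|\le1$ and $\varphi(r)=r$ for $|r|\le1/2$. Define a convex function $G$ by
$$G''(y)=(1+\varphi(\epsilon y))^2,\qquad G(0)=G'(0)=0.$$
Take $d=1$, $S=1$, $\theta_0=0$, $\Delta(\theta)=\theta/(\eta\sqrt n)$, and the loss
$$L(\theta;w)=\eta\,G\Big(\frac\theta{\eta\sqrt n}\Big)-w\theta.$$
Each step uses two independent observations from $\mathcal N(\omega/\sqrt n,2)$, where $\omega\in\{-1,1\}$ is unknown. The two laws of the full data set have total variation distance $2\Phi(1)-1<0.7$.

Let $\bar W_k\sim\mathcal N(\omega/\sqrt n,1)$ be the minibatch mean, and let $Y_k=\theta_k/(\eta\sqrt n)$. Then
$$Y_k=Y_{k-1}-\frac{G'(Y_{k-1})}n+\frac{\bar W_k}{\sqrt n},\qquad T=\sum_kw_kY_k.$$
Since $|G'(y)|\le4|y|$, Gronwall's inequality gives
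$$\max_k|Y_k|\le e^4\max_k\Big|n^{-1/2}\sum_{j\le k}\bar W_j\Big|.\tag{17}$$
By Doob's inequality, each fixed moment of the right side is bounded uniformly in $n$. Also, $0\le G''\le4$ makes each update nonexpansive. So $T$ is a 1-Lipschitz function of $(\bar W_1,\dots,\bar W_n)$.

*Step 2: the variances differ by order $\epsilon$.* The function $\psi(y)=G'(y)-y$ satisfies
$$|\psi(y)|\le2\epsilon y^2,\qquad|\psi(y)-\epsilon y^2|\le C\epsilon^2|y|^3.$$
Put $\lambda=1-1/n$ and $Y_k^0=n^{-1/2}\sum_{j\le k}\lambda^{k-j}\bar W_j$. Then
$$Y_k=Y_k^0-\frac1n\sum_{i<k}\lambda^{k-1-i}\psi(Y_i).$$
By (17), $\|Y_k-Y_k^0\|_4\le C\epsilon$, and hence $\|\psi(Y_k)-\epsilon(Y_k^0)^2\|_2\le C\epsilon^2$. Define
$$c_i=\sum_{k>i}w_k\lambda^{k-1-i}\in[0,1],\qquad T^0=n^{-1/2}\sum_jc_{j-1}\bar W_j.$$
We obtain
$$T=T^0-\frac\epsilon n\sum_{i<n}c_i(Y_i^0)^2+O_{L^2}(\epsilon^2).$$

The pair $(T^0,Y_i^0)$ is Gaussian, with $\mathbb EY_i^0=\omega f_i$ and $\operatorname{Cov}(T^0,Y_i^0)=\gamma_i$, where
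$$f_i=\frac1n\sum_{j=1}^i\lambda^{i-j},\qquad\gamma_i=\frac1n\sum_{j=1}^ic_{j-1}\lambda^{i-j}.$$
Therefore $\operatorname{Cov}(T^0,(Y_i^0)^2)=2\omega f_i\gamma_i$, and
$$\operatorname{Var}_\omega T=\operatorname{Var}T^0-\frac{4\epsilon\omega}n\sum_{i<n}c_if_i\gamma_i+O(\epsilon^2).$$
The first term does not depend on $\omega$, and every summand is nonnegative.

Since $\lambda^n\ge1/4$, both outputs have $c_i\ge1/8$ for $i\le n/2$. For $n/4\le i\le n/2$, we also have $f_i\ge1/16$ and $\gamma_i\ge1/128$. For small $\epsilon_0$, it follows that
$$\operatorname{Var}_{-1}T-\operatorname{Var}_{1}T\ge c\epsilon.$$

*Step 3: the laws differ.* Let $\mathsf d$ be the Kolmogorov distance between the two laws of $T-T'$. Gaussian concentration gives $\mathbb P(|T-T'|>r)\le2e^{-r^2/4}$ under both. Writing second moments as integrals of tail probabilities, we get for every $r>0$
$$c\epsilon\le2\mathsf d\,r^2+8e^{-r^2/4}.$$
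Taking $r^2=4\log(16/(c\epsilon))$ yields $\mathsf d\ge c'\epsilon/\log(e/\epsilon)$.

By the triangle inequality, the errors of any estimator under the two hypotheses sum to at least $\mathsf d$. Integrate this against the minimum of the two data densities, which has mass at least $0.3$. One of the two risks is then at least $0.15\,\mathsf d$.

*Step 4: the problems belong to the required classes.* The noise assumptions hold because $\xi$ and $h$ are standard Gaussian and do not depend on $\theta$. Also,
$$0\le l''\le\frac4{n\eta}\le4,\qquad|l'''|\le\frac{4\epsilon}{n^{3/2}\eta^2}.$$
For $\beta=\min\{1,n^{3/2}\eta^2\}$, Assumption 4.2 therefore holds. This proves the lower bound for the second class.

For $\beta=\min\{1,n\eta^{3/2}\}$, replace $\varphi$ by the identity. Then $G$ is a convex quartic polynomial. The SGD path is unchanged unless $\max_k|Y_k|>1/(2\epsilon)$, which has probability $O(\epsilon^2)$ by (17). So the bound of Step 3 survives for small $\epsilon_0$.

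The noiseless path satisfies $|m_k|\le\eta\sqrt n$. For $|\theta-m_k|\le1$ and $y=\theta/(\eta\sqrt n)$, we thus have $|1+\epsilon y|\le2+\sqrt{n\eta}\le3\sqrt{n\eta}$. Hence
$$l''=\frac{(1+\epsilon y)^2}{n\eta}\le9,\qquad|l'''|=\frac{2\epsilon|1+\epsilon y|}{n^{3/2}\eta^2}\le6,\qquad l''''=\frac{2\epsilon^2}{n^2\eta^3}\le2.$$
The last bound holds for all $\theta$. So Assumptions 4.2 and 4.5 hold, which completes the proof. ∎

## B Details on the Loss Functions

Let
$$l(\theta)=\mathbb E\log\big(1+e^{-y\theta^\top x}\big)+\tfrac12\theta^\top M\theta,$$
with $|x|\le1$ and $S=\mathbb Exx^\top\succ0$. Suppose that, for some $K_0$:

- $\|\langle u,x\rangle\|_p\le K_0\sqrt p\,\|u\|_S$ for all $u$ and $p\ge2$;
- $1/K_0\le\mathbb P(y=1\mid x)\le1-1/K_0$;
- $0\preceq M\preceq K_0S$;
- $l$ has a minimizer $\theta^*$, and $|\theta_0|,|\theta^*|\le K_0$.

We check the hypotheses used in Section 6.2 for minibatches of size two, with $K$ depending only on $K_0$.

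Let $\varsigma$ be the sigmoid function. The gradient from one observation is
$$\big(\varsigma(\theta^\top x)-\mathbf 1\{y=1\}\big)x+M\theta.$$
The function $\varsigma$ and its derivatives are bounded. Hölder's inequality therefore gives Assumptions 4.2 and 4.3, and the same moment bounds for the paired field.

Conditioning on $x$ shows that the covariance of this gradient is at least
$$\mathbb E\big[\operatorname{Var}(\mathbf 1\{y=1\}\mid x)\,xx^\top\big]\succeq S/(2K_0).$$
This gives Assumption 5.1.

Finally, gradient steps on $l$ are nonexpansive, so $|m_k-\theta^*|\le2K_0$ and $|m_k|\le3K_0$. Hence $H_k\succeq\varsigma'(3K_0)S$, which is case 1 of Theorem 4.2.
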